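\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\CT}{CT}
\DeclareMathOperator*{\Res}{Res}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The best secrecy gain of a unimodular lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that in every dimension $n$, the largest secrecy gain of a unimodular lattice, even or odd, differs from $\frac12\left(\pi^{1/4}/\Gamma(3/4)\right)^n$ by less than $0.999^n$. The main tool is a lower bound for the theta series of all unimodular lattices, which holds on the whole positive imaginary axis and is attained by the $s$-extremal lattices of minimum $2\lfloor n/24\rfloor+2$. The conjecture of Belfiore and Sol\'e is not assumed: we prove it for the lattices whose secrecy gain is large. We also find the best secrecy gain exactly in dimensions $28$, $32$, $36$, $38$, $40$--$44$, $48$ and $72$. In dimension $28$, it is not attained by any lattice with the largest possible minimum.
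\end{abstract}

\maketitle

\section{Introduction}

The protection that a lattice $\Lambda\subset\mathbb R^n$ of determinant one offers in Gaussian wiretap coding is measured by its secrecy gain, introduced by Belfiore and Oggier \cite{BO}:
\[
\chi_\Lambda=\sup_{y>0}\Xi_\Lambda(y),\qquad
\Xi_\Lambda(y)=\frac{\Theta_{\mathbb Z^n}(yi)}{\Theta_\Lambda(yi)},\qquad
\Theta_\Lambda(\tau)=\sum_{v\in\Lambda}e^{\pi i\|v\|^2\tau}.
\]
For unimodular (that is, self-dual) lattices, Belfiore and Sol\'e \cite{BS} conjectured that the supremum is attained at $y=1$. Ernvall-Hyt\"onen \cite{EH1} verified this for the known extremal even lattices. The design problem behind these works is to find
\[
\chi_n=\max\{\chi_\Lambda:\ \Lambda\text{ unimodular of dimension }n\}
\]
and the lattices attaining it, which we call the \emph{best} lattices.

Lin and Oggier \cite{LO} treated the dimensions $n\le 23$. In dimension $24$, the answer follows from the universal optimality of the Leech lattice \cite{CKMRV}. Ernvall-Hyt\"onen \cite{EH2} (see also \cite{EH3}) asked whether the best secrecy gain can be found by means of the kissing number. She showed that the kissing number orders the secrecy gains when the minimum is so large that the theta series has only one free parameter, and that it does not determine the gain in dimension $40$. An upper bound for $n\le 40$, conditional on the conjecture, is given by Bollauf, Lin and Ytrehus \cite{BLY}.

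Put
\[
\vartheta=\Theta_{\mathbb Z}(i)=\frac{\pi^{1/4}}{\Gamma(3/4)}=1.0864348\ldots
\]
Oggier, Sol\'e and Belfiore \cite{OSB} used the Siegel--Weil formula to obtain even unimodular lattices with secrecy gain at least $(\frac12-o(1))\vartheta^n$. In the other direction, the energy bound of Cohn and de Courcy-Ireland \cite{CC} implies $\Xi_\Lambda(1)\le(\frac12+o(1))\vartheta^n$ for all lattices of determinant one. These results concern the relative error. We prove that, although $\chi_n$ grows exponentially, even the \emph{absolute} error tends to zero, and that it is always less than one (Theorem \ref{main}):
\[
\left|\chi_n-\frac{\vartheta^n}{2}\right|<0.999^n\qquad\text{for every }n\ge1.
\]

This rests on an explicit bound for the whole secrecy function of an arbitrary unimodular lattice (Theorem \ref{universal}), and on a proof of the conjecture of Belfiore and Sol\'e for the lattices with $\chi_\Lambda>12\vartheta^n/(n+12)$ (Theorem \ref{BSlarge}). We do not prove the conjecture for all unimodular lattices. The same method gives the asymptotics of the smallest value of $\Theta_\Lambda(yi)-1$ over unimodular lattices for $1\le y\le 6/\pi$ (Theorem \ref{flat}); the result of \cite{CC}, which concerns all configurations, covers $y<4/e$.

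We then determine $\chi_n$ exactly for $n=28$, $32$, $36$, $38$, $40$--$44$, $48$ and $72$. The extremal even lattices are the best ones in dimensions $48$ and $72$, but not in dimensions $32$ and $40$. Dimension $28$ shows that maximizing the minimum and then minimizing the kissing number does not always lead to a best lattice: every best lattice has minimum $2$, although lattices of minimum $3$ exist.

The idea of reading the low coefficients of a theta polynomial from the lattice, and the high ones from its shadow, is due to Conway and Sloane \cite{CS2} and to Rains and Sloane \cite{RS}. Shadows were recently used to prove the opposite kind of inequality, $\Xi_\Lambda\ge1$, by Kominers \cite{Ko} for $n\le32$, and by Shi, Dai and Sol\'e \cite{SDS} for extremal odd lattices. The latter paper also splits the theta polynomial into a truncation and a remainder. Our polynomials $J_k$ are analogues of the Faber polynomials in \cite{AKN,DJ}.

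\section{Preliminaries}

General references are \cite{CS1} for lattices and theta functions, and \cite{CS2,RS} for shadows. The norm of a vector $v$ is $\|v\|^2$, and the minimum of a lattice is its smallest nonzero norm.

We put $q=e^{\pi i\tau}$, and write $f[q]$ for $f(\tau)$ viewed as a function of $q$. The constant term of a Laurent series is denoted by $\CT$, and the coefficient of $p^k$ in a series $F$ by $[p^k]F$. Let $\vartheta_2,\vartheta_3,\vartheta_4$ be the Jacobi theta functions, and let
\[
\lambda=\frac{\vartheta_2^4}{\vartheta_3^4},\qquad
x=\frac{\lambda(1-\lambda)}{16}=q\prod_{k\ge1}(1+q^{2k-1})^{-24},\qquad
\eta=q^{1/12}\prod_{k\ge1}(1-q^{2k}).
\]
We need the classical identities
\begin{equation}\label{classical}
\begin{gathered}
\eta^{12}=\vartheta_3^{12}x,\qquad
\lambda(-1/\tau)=1-\lambda(\tau),\qquad
x(\tau)\,x\!\left(\frac{\tau-1}{\tau+1}\right)=2^{-12},\\
\frac{q\lambda'}{\lambda}=\vartheta_4^4=\sum_{k\ge0}(-1)^kr_4(k)q^k,\qquad
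\frac{qx'}{x}=1+24\sum_{k\ge1}(-1)^k\sigma^{\circ}(k)q^k .
\end{gathered}
\end{equation}
Here the derivatives are taken in $q$, the number $r_4(k)$ counts the representations of $k$ by four squares, and $\sigma^\circ(k)$ is the sum of the odd divisors of $k$. For $k\ge1$ we have $r_4(k)\le8k^2$ and $\sigma^\circ(k)\le k^2$. The function $x(yi)=x(i/y)$ decreases from $1/64$ to $0$ for $y\ge1$.

Let $\Lambda$ be unimodular of dimension $n$, with $N_j$ vectors of norm $j$. Then
\[
\Theta_\Lambda=\sum_{j\ge0}N_jq^j=\vartheta_3^nP_\Lambda(x),\qquad
P_\Lambda(X)=\sum_{r=0}^{\lfloor n/8\rfloor}a_rX^r,
\]
so that $\Xi_\Lambda(y)=\Xi_\Lambda(1/y)=1/P_\Lambda(x(yi))$.

A vector $c\in\Lambda$ is characteristic if $c\cdot v\equiv v\cdot v\pmod 2$ for all $v\in\Lambda$. The \emph{shadow} $S$ consists of the halves of the characteristic vectors. It contains $0$ exactly when $\Lambda$ is even, and then $S=\Lambda$. If $v,w\in S$, then $v\pm w\in\Lambda$. Put $p=q^2$ and
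\[
u=u(p)=p\prod_{k\ge1}(1+p^k)^{24}=-x[-p].
\]
If $M_j$ is the number of shadow vectors of norm $n/4-2j$, then
\begin{equation}\label{shadow}
p^{n/8}\sum_{j\in\mathbb Z}M_jp^{-j}=\vartheta_2^n\,P_\Lambda\!\left(\frac{-1}{4096u}\right),
\qquad
\vartheta_2=2p^{1/8}\prod_{k\ge1}(1-p^k)(1+p^k)^2 .
\end{equation}
Following Gaborit \cite{Ga}, a lattice of minimum $\mu$ is \emph{$s$-extremal} if its shortest characteristic vectors have norm $n+8-8\mu$.

Finally, give each odd unimodular lattice of dimension $n\ge8$ a weight proportional to $1/|\mathrm{Aut}\,\Lambda|$, with total weight one. By Siegel's theorem \cite{Si}, the average theta series is the Eisenstein series
\begin{equation}\label{siegel}
1+(\tau/i)^{-n/2}+\sum_{(c,d)}\epsilon_n(c,d)(c\tau+d)^{-n/2}.
\end{equation}
Here $|\epsilon_n(c,d)|=1$, and the sum is over the coprime pairs with $c\ge1$, $d\ne0$ and $c+d$ odd. These pairs satisfy $c^2+d^2\ge5$ and $\sum(c^2+d^2)^{-2}=24G/\pi^2-2<6/25$, where $G$ is Catalan's constant. Hence
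\begin{equation}\label{average}
\text{the average of }\Theta_\Lambda(i)\text{ is less than }2+6\cdot5^{-n/4}.
\end{equation}

\section{Bounding the secrecy function with the help of the shadow}

Let $R=2\lfloor n/24\rfloor+2$, and let $T_n$ be the unique polynomial of degree less than $R$ with
\[
\vartheta_3^nT_n(x)=1+O(q^R).
\]
Since $\log\vartheta_3=2x+46x^2+\frac{4832}{3}x^3+\cdots$, we have $T_n(X)=1-2nX$ for $n\le23$, and
\begin{equation}\label{T3}
T_n(X)=1-2nX+2n(n-23)X^2-\tfrac43n(n^2-69n+1208)X^3
\end{equation}
for $24\le n\le47$.

\begin{theorem}\label{universal}
There are polynomials $h_j$ and $t_j$, depending only on $n$, such that every unimodular lattice $\Lambda$ of dimension $n$ satisfies
\[
P_\Lambda=T_n+\sum_{1\le j<R}N_jh_j+\sum_{R\le j\le n/8}M_jt_j .
\]
The polynomials $T_n$, $h_j$ and $t_j$ are positive on $(0,1/64]$. Consequently
\[
\Xi_\Lambda(y)\le\frac1{T_n(x(yi))}\qquad\text{for all }y>0 .
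\]
Equality holds for one $y$, and then for all $y$, if and only if $\Lambda$ has minimum at least $R$ and all its characteristic vectors have norm at least $n+8-8R$.
\end{theorem}

The identity is formal, and the work lies in the positivity. Define polynomials $J_k$ by
\[
\sum_{k\ge1}J_k(b)q^k=-q\frac{d}{dq}\log(1-bx),
\]
and put $J_k=0$ for $k\le0$. From $x=q-24q^2+300q^3-\cdots$ we get
\[
J_1=b,\qquad J_2=b^2-48b,\qquad J_3=b^3-72b^2+900b .
\]
At $b=64$ these take the values $64$, $1024$ and $24832$. Put also
\begin{align*}
W&=\vartheta_3^{-n}x^{-R}=q^{-R}\prod_{k\ge1}(1-q^{2k})^{-n}(1+q^{2k-1})^{24R-2n}=\sum_{j\ge0}w_jq^{j-R},\\
V&=2^np^{n/8}\vartheta_2^{-n}(u/p)^{R-1}=\prod_{k\text{ even}}(1-p^k)^{-n}\prod_{k\text{ odd}}(1-p^k)^{-(24R-24-n)},
\end{align*}
with $w_j=0$ for $j<0$.

\begin{lemma}\label{split}
With $b=4096\xi$, define
\[
h_j(\xi)=\xi^R\sum_{k=1}^{R-j}J_k(1/\xi)\,w_{R-j-k},\qquad
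t_j(\xi)=2^{-n}b^R\,[p^{j-R}]\frac{Vu'}{1+bu}.
\]
Then
\[
\sum_{r<R}a_r\xi^r=\sum_{0\le j<R}N_jh_j(\xi),\qquad
\sum_{r\ge R}a_r\xi^r=\sum_{R\le j\le n/8}M_jt_j(\xi),
\]
and
\[
a_R=\CT\left(\Theta_\Lambda W\,\frac{qx'}{x}\right)=2^{12R-n}\sum_{j\ge R}M_j\,[p^{j-R}]Vu' .
\]
These identities remain true if $R$ is replaced throughout by any positive even integer.
\end{lemma}

\begin{proof}
Expanding the geometric series, and using that $R$ is even, we find
\begin{align*}
\sum_{r<R}a_r\xi^r&=\xi^R\Res_{x=0}\frac{P_\Lambda(x)\,dx}{x^R(\xi-x)},\\
\sum_{r\ge R}a_r\xi^r&=b^R\Res_{u=0}P_\Lambda\!\left(\frac{-1}{4096u}\right)\frac{u^{R-1}\,du}{1+bu}.
\end{align*}
In the first residue, change the variable to $q$ and substitute $P_\Lambda(x)=\Theta_\Lambda\vartheta_3^{-n}$. In the second, change it to $p$ and use \eqref{shadow}. This gives the first two identities. The first formula for $a_R$ is $\Res P_\Lambda(x)x^{-R-1}dx$. For the second, divide the second identity by $\xi^R$ and let $\xi\to0$.
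\end{proof}

The first residue, with $\vartheta_3^{-n}$ in place of $P_\Lambda(x)$, also shows that $h_0=T_n$.

\begin{lemma}\label{Jpos}
If $b\ge64$ and $k\ge1$, then $J_k(b)\ge e^{\pi k}-24(-1)^k\sigma^\circ(k)>0$.
\end{lemma}

\begin{proof}
Write $b=1/x[q_0]$ with $0<q_0\le e^{-\pi}$. By the product formula, $1/x=q^{-1}+24+\sum_{m\ge1}d_mq^m$ with $d_m\ge0$. Therefore
\[
1-bx=\frac xq\left(1-\frac q{q_0}\right)(1-B),\qquad
B=qq_0\sum_{m\ge1}d_m\frac{q^m-q_0^m}{q-q_0}.
\]
The power series $B$ has nonnegative coefficients and no constant term, so $-\log(1-B)$ has nonnegative coefficients. Logarithmic differentiation and \eqref{classical} give the first inequality. The second is clear for odd $k$, and follows from $24k^2<23^k$ for even $k$.
\end{proof}

The next lemma gives a much more precise estimate. For $\Im\tau>\frac12$, put
\[
\gamma(\tau)=\left(-\log\left(1-e^{\pi-2\pi\Im\tau}\right)\right)^{1/2}.
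\]

\begin{lemma}\label{grunsky}
For $\Im\tau>\frac12$ there are numbers $E_k(\tau)$ with
\[
\sum_{k\ge1}\frac{|E_k(\tau)|^2}{ke^{\pi k}}\le\gamma(\tau)^2,
\qquad\text{and hence}\qquad |E_k(\tau)|\le2.2\,\gamma(\tau)\,5^k,
\]
such that, if also $\Im(-1/\tau)>\frac12$, then for all $k\ge1$
\[
J_k\left(1/x(\tau)\right)=e^{-\pi ik\tau}+e^{\pi ik/\tau}-2(-1)^kr_4(k)+E_k(\tau)+E_k(-1/\tau).
\]
\end{lemma}

\begin{proof}
We use the Grunsky inequalities \cite[\S4.3]{Du}: if $g(\zeta)=\zeta+O(1)$ is holomorphic and injective for $|\zeta|>1$, and
\[
\log\frac{g(\zeta)-g(\zeta_0)}{\zeta-\zeta_0}=-\sum_{k,m\ge1}G_{km}\zeta^{-k}\zeta_0^{-m},
\]
then $\sum_kk\left|\sum_mG_{km}z_m\right|^2\le\sum_m|z_m|^2/m$ whenever the right side is finite.

Let $\rho=e^{-\pi/2}$. The function $\lambda$ has no zeros in the upper half-plane, and it takes equal values only at points equivalent under $\Gamma(2)$. If an element of $\Gamma(2)$ is not a translation, it sends $\tau$ to a point of imaginary part at most $1/(4\Im\tau)$. So $\lambda[q]$ is injective for $|q|<\rho$, and we may take $g(\zeta)=16\rho/\lambda[\rho/\zeta]$.

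Fix $\tau$, put $q_0=e^{\pi i\tau}$ and $\zeta_0=\rho/q_0$, and let $q=\rho/\zeta$ be a variable. Since $1-\lambda[q]/\lambda(\tau)$ is a constant multiple of $\lambda[q]\,(g(\zeta)-g(\zeta_0))$, we get
\[
-q\frac d{dq}\log\left(1-\frac{\lambda[q]}{\lambda(\tau)}\right)=-\vartheta_4[q]^4+\frac1{1-q/q_0}+\sum_{k\ge1}E_k(\tau)q^k,
\]
where $E_k(\tau)=k\rho^{-k}\sum_mG_{km}\zeta_0^{-m}$. The choice $z_m=\zeta_0^{-m}$ gives the first bound. The second follows from
\[
\sqrt k\,\left(e^{\pi/2}/5\right)^k\le\left(2e(\log5-\pi/2)\right)^{-1/2}<2.2 .
\]
It remains to add the expansions for $\tau$ and $-1/\tau$, because
\[
1-\frac{x[q]}{x(\tau)}=\left(1-\frac{\lambda[q]}{\lambda(\tau)}\right)\left(1-\frac{\lambda[q]}{\lambda(-1/\tau)}\right).\qedhere
\]
\end{proof}

\begin{lemma}\label{partial}
For $0<b\le64$, all coefficients of $\dfrac{u'}{(1+bu)(1-25p)}$ are positive.
\end{lemma}

\begin{proof}
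Equivalently, all partial sums of the series $u'/(1+bu)$ are positive at $p=1/25$. At this point $24\sum_{k\ge1}p^k=1$, and so
\[
\frac1{10}<\frac{1.04^{24}}{25}<u<\frac e{25}<\frac19,\qquad
\frac{pu'}u=1+24\sum_{k\ge1}\sigma^\circ(k)p^k\ge2 .
\]

Suppose first that $b\le9$. Since $u$ has nonnegative coefficients, a partial sum of $uu'$ at $1/25$ is at most $u(1/25)$ times the corresponding partial sum of $u'$. Hence $u'(1-bu)/(1-25p)$ has positive coefficients. Multiplying by $(1-b^2u^2)^{-1}$ proves the claim.

Suppose now that $b>9$. We study the partial sums at $p=1/25$ of
\[
H=\frac{bpu'}{1+bu}=-\sum_{k\ge1}J_k(b)(-p)^k .
\]
The first two are $b/25$ and $b(73-b)/625$, which are positive. The bounds above give $H(1/25)>2b/(b+10)$.

Write $b=4096\,x(yi)$ with $y\ge1$. Then $y<2$, because $4096e^{-2\pi}<9$. The point
\[
\tau=\frac{y^2-1+2yi}{y^2+1}
\]
lies on the unit circle, with $\Re\tau\ge0$ and $\Im\tau>4/5$. Also $(\tau-1)/(\tau+1)=i/y$, so $x(\tau)=1/b$ by \eqref{classical}. We have $-1/\tau=-\bar\tau$ and $\gamma(\tau)<0.41$. Lemma \ref{grunsky} therefore gives
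\[
\left|J_k(b)-2\Re e^{-\pi ik\tau}\right|\le16k^2+2\cdot5^k\le3\cdot5^k\qquad(k\ge4).
\]
Put $z=-e^{-\pi i\tau}/25$, so that $|z|\le e^\pi/25<0.926$. We see that the series $H$ converges at $1/25$, and that for every $K\ge4$ the sum of its terms with $k\ge K$ has absolute value at most
\begin{equation}\label{rem}
\frac{2|z|^4}{|1-z|}+0.006 .
\end{equation}

The value $b=16$ corresponds to $\tau=e^{\pi i/3}$. If $b\ge16$, then $\Re\tau\le\frac12$, so $\Re z\le0$ and $|1-z|\ge(1+|z|^2)^{1/2}$. In this case \eqref{rem} is less than $1.09$, while $H(1/25)>1.23$. If $9<b<16$, then $\Im\tau<\sqrt3/2$ and $|z|<0.61$. In this case \eqref{rem} is less than $0.72$, while $H(1/25)>0.94$. So the remaining partial sums are positive too.
\end{proof}

\begin{proof}[Proof of Theorem \ref{universal}]
The identity is given by Lemma \ref{split}. Let $0<\xi\le1/64$. Since $24R>2n$, we have $w_j\ge0$ and $w_0=1$. So Lemma \ref{Jpos} gives $h_j(\xi)>0$ for $0\le j<R$.

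Let $m=\lfloor n/24\rfloor$. The indices $j\le n/8$ satisfy $j-R\le m$, and the exponent $d=24R-24-n$ in $V$ is at least $24m+1$. The ratio of the coefficients of $p^k$ and $p^{k-1}$ in $(1-p)^{-d}$ is $(d+k-1)/k$, which is at least $25$ for $1\le k\le m$. Hence $(1-25p)V$ has constant term $1$ and nonnegative coefficients up to degree $m$. Multiplying by the series in Lemma \ref{partial}, we obtain $t_j(\xi)>0$.

Equality holds exactly when all the $N_j$ and $M_j$ in the identity vanish, and this is the stated condition.
\end{proof}

\section{Large secrecy gains are attained at the symmetry point}

The next theorem allows us to work at $y=1$ without assuming the conjecture of Belfiore and Sol\'e.

\begin{theorem}\label{BSlarge}
Every unimodular lattice $\Lambda$ of dimension $n$ satisfies
\[
\chi_\Lambda\le\max\left(\Xi_\Lambda(1),\ \frac{12\,\vartheta^n}{n+12}\right).
\]
In particular, $\chi_\Lambda=\Xi_\Lambda(1)$ whenever $\chi_\Lambda>12\vartheta^n/(n+12)$.
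\end{theorem}

\begin{corollary}\label{best}
In every dimension, the best lattices satisfy the conjecture of Belfiore and Sol\'e, and they are exactly the unimodular lattices which minimize $P_\Lambda(1/64)$.
\end{corollary}

\begin{proof}[Proof of Theorem \ref{BSlarge}]
Differentiating $\Theta_\Lambda(i/y)=y^{n/2}\Theta_\Lambda(yi)$ at $y=1$ gives the well-known identity
\[
\sum_{v\in\Lambda}\pi\|v\|^2e^{-\pi\|v\|^2}=\frac n4\Theta_\Lambda(i).
\]
Put $A=\Theta_\Lambda(i)-1$. Jensen's inequality, applied to the nonzero vectors, shows that for $t\ge0$
\[
\Theta_\Lambda((1+t)i)\ge F(t):=1+Ae^{-at},\qquad a=\frac n4+\frac n{4A}.
\]
The right side increases with $A$. So the inequality stays true if we replace $A$ by $\min(A,n/12)$, and we do so.

Let $f=-F'/(nF)$. This function is positive and decreasing, with $f(0)=\frac14$, and
\[
f'=-f\,(a-nf)=-f\left(\frac n{4A}+n\left(\frac14-f\right)\right)\le-f\left(\frac{13}4-f\right).
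\]
Let $g=-\frac d{dt}\log\vartheta_3((1+t)i)$, so that $g(0)=\frac14$. With $q=e^{-\pi(1+t)}$, we have $g'=-g(\kappa-g)$, where
\[
\kappa=\pi\frac{\sum k^4q^{k^2}}{\sum k^2q^{k^2}}\le\pi\left(1+16q^3+81q^8+\cdots\right)<\frac{13}4 .
\]
Thus $(1/f-1/g)'\ge\frac{13}4(1/f-1/g)$, which gives $f\le g$ for $t\ge0$. So $\vartheta_3((1+t)i)^n/F(t)$ is nonincreasing, and $\Xi_\Lambda(y)\le\vartheta^n/(1+A)$ for $y\ge1$. The values $y<1$ follow by symmetry.
\end{proof}

\begin{proof}[Proof of Corollary \ref{best}]
For $n\ge13$ we have $2+6\cdot5^{-n/4}<1+n/12$. So \eqref{average} gives $\chi_n>12\vartheta^n/(n+12)$, and the theorem applies to every best lattice. For $n\le12$, we have $P_\Lambda(X)=1-(2n-N_1)X$ with $N_1\le2n$, so the conjecture holds for all lattices. In both cases $\chi_n=\max_\Lambda\Xi_\Lambda(1)$, and the last assertion follows.
\end{proof}

\section{The best secrecy gain in every dimension}

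We can now prove the main result.

\begin{theorem}\label{main}
For every $n\ge1$,
\[
\left|\chi_n-\frac12\left(\frac{\pi^{1/4}}{\Gamma(3/4)}\right)^n\right|<0.999^n .
\]
\end{theorem}

We need a finite numerical estimate. For $k\in\mathbb Z$ and integers $a\ge0$, put
\[
g_k=\frac{2e^{\pi k}-J_k(64)}{6^k},\qquad
\beta_j=\binom aj\frac{6^{a-j}}{7^a},\qquad
s_a=\sup_{\ell\in\mathbb Z}\sum_kg_k\beta_{\ell-k},
\]
where $\beta_j=0$ unless $0\le j\le a$.

\begin{lemma}\label{numerical}
We have $s_0=2$, and $s_a\cdot4.25^{a/24}<4$ for $a=0,2,4,\dots,48$.
\end{lemma}

\begin{proof}
We have $g_{-j}=2(6e^{-\pi})^j\le2\cdot0.26^j$ for $j\ge0$, and
\[
g_1<-2.95,\qquad g_2<1.31,\qquad g_3<-0.22 .
\]
Lemma \ref{grunsky} at $\tau=i$ and the Cauchy--Schwarz inequality give
\[
\sum_{k\ge4}\max(g_k,0)\le\sum_{\substack{k\ge4\\k\text{ even}}}\frac{2r_4(k)}{6^k}+2\gamma(i)\Bigg(\sum_{k\ge4}k\left(\frac{e^\pi}{36}\right)^k\Bigg)^{1/2}.
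\]
The right side is less than $0.042+0.421\cdot1.666<0.75$. In particular $s_0=g_0=2$. Moreover, $\sum_kg_k\beta_{\ell-k}$ is at most
\[
U_\ell=2\sum_{j\ge0}0.26^j\beta_{\ell+j}-2.95\beta_{\ell-1}+1.31\beta_{\ell-2}-0.22\beta_{\ell-3}+0.75\max_{j\le\ell-4}\beta_j .
\]
For $\ell<0$ we have $U_\ell<U_0$. If $\beta_j$ is nonincreasing for $j\ge\ell-1$, then the first two terms have a nonpositive sum, and so $U_\ell\le1.31\beta_{\ell-2}+0.75\max_j\beta_j$. This is less than $0.45$ for $a=12$, $\ell\ge5$, and less than $0.218$ for $a=34$, $\ell\ge10$. The remaining values of $U_\ell$, rounded upwards, are as follows.
\[
\begin{array}{c|cccccccccc}
\ell&0&1&2&3&4&5&6&7&8&9\\\hline
a=12&.524&.340&-.053&-.119&.083&&&&&\\
a=34&.045&.116&.194&.219&.176&.112&.086&.104&.131&.135
\end{array}
\]
Thus $s_{12}<0.53$ and $s_{34}<0.22$. Increasing $a$ convolves $\beta$ with a probability distribution, so $s_a$ is nonincreasing in $a$. The lemma follows, because the three numbers
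\[
2\cdot4.25^{10/24},\qquad0.53\cdot4.25^{32/24},\qquad0.22\cdot4.25^2
\]
are less than $4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We start with the lower bound. For $n\le7$ we have $\chi_n\ge1>\vartheta^n/2$. For $n\ge8$, \eqref{average} gives
\[
\chi_n>\frac{\vartheta^n}{2+6\cdot5^{-n/4}}>\frac{\vartheta^n}2-\frac32\cdot0.73^n>\frac{\vartheta^n}2-0.999^n .
\]

For the upper bound, Corollary \ref{best} and Theorem \ref{universal} give
\[
\chi_n\le\frac1{T_n(1/64)} .
\]
For $n\le47$, we evaluate the explicit polynomials given before Theorem \ref{universal}. The difference $1/T_n(1/64)-\vartheta^n/2$ is less than $0.49$ for $n\le23$ and less than $0.41$ for $24\le n\le47$; the largest values occur at $n=1$ and $n=24$. This is enough, since $0.999^{47}>0.9$.

For general $n$, let $q_0=e^{-\pi}$. Then $W[q_0]=\vartheta^{-n}64^R$, and the formula for $h_0=T_n$ becomes
\[
\vartheta^nT_n(1/64)=\frac1{W[q_0]}\sum_kJ_k(64)\,w_{R-k}.
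\]
Substitute $J_k(64)=2e^{\pi k}-6^kg_k$, which holds for all $k\in\mathbb Z$. Since $\sum_ke^{\pi k}w_{R-k}=W[q_0]$, we obtain
\begin{equation}\label{exact}
\vartheta^nT_n(1/64)=2-\frac{W[1/6]}{W[q_0]}\sum_kg_k\nu_{R-k},\qquad\nu_j=\frac{w_j6^{R-j}}{W[1/6]} .
\end{equation}
The numbers $\nu_j$ form a probability distribution. Put $a=24R-2n$, which lies in $\{2,4,\dots,48\}$. The series $W$ is $(1+q)^a$ times a series with nonnegative coefficients. Hence $\nu$ is the convolution of $\beta$ with another probability distribution, and the sum in \eqref{exact} is at most $s_a$.

By \eqref{classical}, $W=\eta^{-n}x^{-a/24}$ and $\eta(i)=\vartheta/\sqrt2$. Therefore
\[
\vartheta^n\,\frac{W[1/6]}{W[q_0]}=\left(\frac{\vartheta^2/\sqrt2}{\eta[1/6]}\right)^n\left(\frac1{64\,x[1/6]}\right)^{a/24}.
\]
We have $1/(64\,x[1/6])=4.248\ldots<4.25$. The decisive numerical fact is that the first base is less than one:
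\[
\frac{\vartheta^2}{\sqrt2}<0.83463,\qquad\eta[1/6]>6^{-1/12}\left(1-6^{-2}-6^{-4}\right)>0.8367 .
\]
The quotient is less than $r=0.9976$, so Lemma \ref{numerical} yields
\begin{equation}\label{Tbound}
\vartheta^nT_n(1/64)>2-4(r/\vartheta)^n .
\end{equation}
If $n\ge48$, then $\vartheta^n>53$ and $(r/0.999)^n<0.94$. Hence
\[
\chi_n-\frac{\vartheta^n}2<\frac{r^n}{1-2(r/\vartheta)^n}<\frac{r^n}{0.96}<0.999^n.\qedhere
\]
\end{proof}

The proof also gives information about typical lattices and about the minimum of a best lattice.

\begin{corollary}\label{typical}
Outside a set of weight $O(0.999^n)$, the odd unimodular lattices of dimension $n$ satisfy the conjecture of Belfiore and Sol\'e and have secrecy gain $\chi_n-O(0.999^n)$. For all sufficiently large $n$, every best lattice has minimum at least $n/37$.
\end{corollary}

\begin{proof}
The quantity $Z_\Lambda=\Theta_\Lambda(i)-\vartheta^nT_n(1/64)$ is nonnegative. By \eqref{average} and \eqref{Tbound}, its average is $O((r/\vartheta)^n)$, and $\vartheta^nT_n(1/64)=2+O((r/\vartheta)^n)$. Since $r<0.999^2$, Markov's inequality gives $\Theta_\Lambda(i)=2+O((0.999/\vartheta)^n)$ outside a set of weight $O(0.999^n)$. Theorems \ref{BSlarge} and \ref{main} now give the first claim.

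Let $\Lambda$ be a best lattice, with minimum $\mu$. We may assume $\mu<R$. The computation leading to \eqref{exact}, together with $g_k\le2$, gives
\[
\vartheta^nh_\mu(1/64)\ge2e^{-\pi\mu}-2\cdot6^{-\mu}\frac{W[1/6]}{W[q_0]}=2e^{-\pi\mu}-O((r/\vartheta)^n).
\]
The left side is at most $Z_\Lambda$, which by Corollary \ref{best} is at most the average of $Z$. So $e^{-\pi\mu}=O((r/\vartheta)^n)$, and it remains to note that $\pi^{-1}\log(\vartheta/r)>1/37$.
\end{proof}

We turn to other noise levels. For a unimodular lattice, $\Theta_\Lambda(yi)-1$ is the flatness factor at noise variance $y/(2\pi)$.

\begin{theorem}\label{flat}
There is an absolute constant $c_0>0$ such that, uniformly for $1\le y\le6/\pi$,
\[
\min_\Lambda\Theta_\Lambda(yi)=1+y^{-n/2}\left(1+O(e^{-c_0n})\right),
\]
where $\Lambda$ runs over the unimodular lattices of dimension $n$.
\end{theorem}

\begin{proof}
Since $y<2$, the sum in \eqref{siegel} at $\tau=yi$ has absolute value at most
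\[
y^{-n/2}\sum_{(c,d)}(c^2+d^2/4)^{-n/4}=O\left(y^{-n/2}2^{-n/4}\right).
\]
This proves the upper bound.

For the lower bound, put $q_0=e^{-\pi y}$, $q_1=e^{-\pi/y}$ and $q_*=e^{-\pi^2/6}$, so that $q_0\le q_1\le q_*<1/5$. From $\eta(i/y)=\sqrt y\,\eta(yi)$ and the product formula we get
\[
\frac d{dy}\log\eta(i/y)>\frac1{2y}-\frac\pi{12}\ge0\qquad(y\le6/\pi).
\]
So $\eta[q]$ has positive derivative on $(0,q_*]$. Fix $\rho\in(q_*,1/5)$ with $\eta[\rho]>\eta[q_*]$.

Since $1/y\ge\pi/6>\frac12$, Lemma \ref{grunsky} provides an absolute constant $C\ge2$ with
\[
J_k(1/x(yi))\ge q_0^{-k}+q_1^{-k}-C\rho^{-k}
\]
for $k\ge1$. This also holds for $k\le0$, where the right side is nonpositive. Multiply by $w_{R-k}$ and sum over $k$. Using Theorem \ref{universal} and $W[q_1]=y^{-n/2}W[q_0]$, we obtain
\[
\Theta_\Lambda(yi)\ge\frac{W[q_0]+W[q_1]-CW[\rho]}{W[q_0]}=1+y^{-n/2}\left(1-C\frac{W[\rho]}{W[q_1]}\right).
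\]
Finally, $W[\rho]/W[q_1]=O\left((\eta[q_*]/\eta[\rho])^n\right)$, because $W=\eta^{-n}x^{-a/24}$ with $0<a\le48$.
\end{proof}

\section{The best lattices in some dimensions above 24}

Our bounds identify the best lattices in several dimensions, without any classification.

\begin{theorem}\label{exactvalues}
\begin{enumerate}
\item For $n\in\{32,36,38,40,41,42,43,44\}$, the best lattices are exactly the $s$-extremal lattices of minimum $4$. They maximize $\Xi_\Lambda(y)$ among the unimodular lattices of dimension $n$ for every $y>0$.
\item For $n=48$ and $n=72$, the best lattices are exactly the extremal even lattices, that is, the even lattices of minimum $6$ and $8$, respectively.
\end{enumerate}
\end{theorem}

The resulting values are listed below. They come from \eqref{T3} for $32\le n\le44$, and from the extremal theta series (see \cite{OSB}) for $n=48,72$. The first row is proved in the next section.
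\[
\begin{array}{c|c|r|r}
n&\chi_n&\text{approximately}&\vartheta^n/2\\\hline
28&1024/195&5.251&5.094\\
32&256/35&7.314&7.097\\
36&4096/409&10.015&9.888\\
38&16384/1393&11.762&11.671\\
40&512/37&13.838&13.776\\
41&16384/1091&15.017&14.967\\
42&16384/1005&16.302&16.260\\
43&32768/1851&17.703&17.666\\
44&4096/213&19.230&19.193\\
48&524288/19467&26.932&26.739\\
72&134217728/685881&195.687&195.539
\end{array}
\]
In dimension $40$, the two lattices compared in \cite{EH2} have kissing number $39600$ and secrecy gains $4096/297$ and $4096/301$. The best lattices are odd, with kissing number $19120$ and secrecy gain $4096/296$.

\begin{proof}
Lattices of minimum $4$ whose shortest characteristic vectors have norm $n-24$ exist for $n=32$ by \cite{CS2}, for $n=36,41,43,44$ by \cite{Ha1}, and for $n=38,40,42$ by \cite{Ha2}. They give equality in Theorem \ref{universal}. By Corollary \ref{best}, every best lattice must then give equality too. So it has the same theta series and the same shadow series as these lattices. This proves (1).

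Extremal even lattices exist in dimensions $48$ \cite{CS1} and $72$ \cite{Ne}. By Corollary \ref{best}, we must show that they, and no other lattices, minimize $P_\Lambda(1/64)$. We use Lemma \ref{split} with $R=n/12$ and $\xi=1/64$. Then $b=64$, $2^{-n}b^R=\xi^R$, $W=\eta^{-n}$ and
\[
Vu'=\frac{pu'}u\prod_{k\ge1}(1-p^k)^{-n}.
\]
The expansions we need are
\begin{align*}
\frac{pu'}u&=1+24p+24p^2+96p^3+\cdots,\\
\frac{pu'}{u(1+64u)}&=1-40p+1048p^2-24736p^3+\cdots .
\end{align*}

\emph{Dimension $48$.} Here $\prod(1-p^k)^{-48}=1+48p+1224p^2+\cdots$. Up to an additive constant, $2^{24}P_\Lambda(1/64)$ equals
\[
D=27904N_1+1024N_2+64N_3+M_4+8M_5+352M_6 .
\]
The numbers $M_4,M_5,M_6$ count the shadow vectors of norms $4,2,0$. So an even lattice has $D\ge352$, with equality exactly when it is extremal.

Suppose that $\Lambda$ is odd and $D\le352$. Then $N_1=N_2=M_6=0$, and the two formulas for $a_4$ give
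\[
M_4+72M_5=2400-24N_3+N_4 .
\]
Hence $D\ge64N_3+(2400-24N_3)/9$. This exceeds $352$ if $N_3\ge2$, so $N_3=0$.

Write $M_5=2k$; then $k\le22$, because $16k\le D$. If $v\ne\pm w$ are shadow vectors of norm $2$, then $v+w$ and $v-w$ are nonzero lattice vectors whose norms add up to $8$. Both norms must be $4$, so $v$ and $w$ are orthogonal. It follows that $N_4\ge2k(k-1)$, and
\[
D=2400+N_4-128k\ge2400+2k^2-130k\ge508,
\]
a contradiction.

\emph{Dimension $72$.} Here $\prod(1-p^k)^{-72}=1+72p+2700p^2+70080p^3+\cdots$. With $\Omega=\sum J_k(64)q^k$, Lemma \ref{split} gives
\begin{align*}
2^{36}P_\Lambda(1/64)&=\CT(\Theta_\Lambda W\Omega)+M_6+32M_7+868M_8+12800M_9,\\
\CT(\Theta_\Lambda W\,qx'/x)&=M_6+96M_7+4452M_8+136704M_9 .
\end{align*}
Put $\alpha=12800/136704<1/10$. Eliminating $M_9$, we obtain
\begin{multline*}
2^{36}P_\Lambda(1/64)=\CT\left(\Theta_\Lambda W\left(\Omega+\alpha\,\frac{qx'}x\right)\right)\\
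+(1-\alpha)M_6+(32-96\alpha)M_7+(868-4452\alpha)M_8 .
\end{multline*}
By Lemma \ref{Jpos}, all coefficients of $\Omega+\alpha qx'/x$ are positive. So the right side is a constant plus a linear form in $N_1,\dots,N_6,M_6,M_7,M_8$ with positive coefficients. These nine numbers vanish for an extremal even lattice. Conversely, if they vanish, the second identity reads $136704=136704M_9$. Then $0\in S$, so the lattice is even and has minimum $8$.
\end{proof}

\section{Larger minimum, smaller secrecy gain}

In Theorem \ref{exactvalues}(1), letting $y\to\infty$ shows that the best lattices are those with the largest minimum and, subject to this, the smallest kissing number. This rule fails in dimension $28$. There are unimodular lattices of minimum $3$ in this dimension \cite{BV}, and by \cite{EH2} their secrecy gains are ordered by their kissing numbers. However, none of them is best.

\begin{theorem}\label{dim28}
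We have $\chi_{28}=1024/195$, and every best lattice of dimension $28$ has minimum $2$.
\end{theorem}

\begin{proof}
By Corollary \ref{best}, we have to minimize $D=4096\,P_\Lambda(1/64)$. If $\Lambda$ has a vector of norm $1$, then $\Lambda=\mathbb Z\oplus\Lambda'$ and $P_\Lambda=P_{\Lambda'}$. Theorem \ref{universal} and \eqref{T3} then give $D\ge4096\,T_{27}(1/64)>814$.

Suppose that $N_1=0$. The first coefficients of $\Theta_\Lambda$ and the leading term of \eqref{shadow} give
\[
P_\Lambda(X)=1-56X+(280+N_2)X^2-256M_3X^3,
\]
where $M_3=2k$ is the number of shadow vectors of norm $1$. Thus
\[
D=792+N_2-8k .
\]
If $v\ne\pm w$ are two such vectors, then $v+w$ and $v-w$ are nonzero lattice vectors whose norms add up to $4$. Both norms must be $2$, so $v$ and $w$ are orthogonal, and $N_2\ge2k(k-1)$. Hence
\[
D\ge780+2(k-2)(k-3)\ge780 .
\]
If $N_2=0$, then $k\le1$ and $D\ge784$.

It remains to construct a lattice with $D=780$. Let $B$ be Borcherds' unimodular lattice of dimension $26$ and minimum $3$ \cite{Bo}. Its characteristic vectors have norm congruent to $2$ modulo $8$, hence at least $10$. Let $L=\mathbb Ze_1\oplus\mathbb Ze_2\oplus B$, with $e_1,e_2$ orthonormal. The shadow vectors of $L$ have odd integral norms, which are at least $\frac12+\frac{10}4=3$.

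Let $L_0$ be the even sublattice of $L$, choose a shadow vector $v$ of $L$, and put
\[
\Lambda=L_0\cup(v+L_0).
\]
We have $2v\in L_0$, $v\cdot L_0\subset\mathbb Z$ and $v\cdot v\in\mathbb Z$. So $\Lambda$ is an integral lattice containing $L_0$ with index $2$, and it is therefore unimodular. The coset $v+L_0$ lies in the shadow of $L$. Hence the only nonzero vectors of norm at most $2$ in $\Lambda$ are $\pm e_1\pm e_2$.

For $j=1,2$, the number $2e_j\cdot w$ is even for $w\in L_0$ and odd for $w\in v+L_0$. So $\pm e_1$ and $\pm e_2$ lie in the shadow of $\Lambda$. Thus $N_1=0$, $N_2=4$ and $k\ge2$, which forces $D=780$. The best secrecy gain is therefore $4096/780=1024/195$.
\end{proof}

\end{document}
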